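# A dimension-independent precision exponent for learning gapped ground states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ground state properties of a gapped quantum lattice system can be predicted from data. The known algorithms pay a quasi-polynomial price in the accuracy $\epsilon$, with an exponent that grows with the lattice dimension $d$. We show that this growth can be avoided. For every fixed $d$, linear regression on explicit features reaches error $\epsilon$ on $n$ sites with $\log(n)\exp(\log^{2+o(1)}(1/\epsilon))$ samples, in time $n\log(n)\exp(\log^{2+o(1)}(1/\epsilon))$. For every $d\ge2$, the exponent $2$ is optimal among kernel methods and statistical query algorithms.

## I. Introduction

Gapped local Hamiltonians are the standard model of quantum phases of matter. Their ground states are hard to compute in general. However, Huang et al. [1] proved that a classical learner can predict ground state properties across a phase from measurements at randomly drawn parameter values. Lewis et al. [2] reduced the sample size to $\log(n)2^{\mathrm{polylog}(1/\epsilon)}$, with running time larger by a factor $n$. Wanner et al. [3] asked whether this bound can be improved, and noted the absence of lower bounds. They removed the factor $\log n$ under additional assumptions, but the dependence on $\epsilon$ remained.

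**Contribution.** We determine how the cost of kernel and statistical query (SQ) learning depends on $\epsilon$: in every dimension $d\ge2$ it is
$$\exp\big(\log^{2\pm o(1)}(1/\epsilon)\big).$$
The upper bound rests on a structural result. Up to uniform error $\epsilon$, a local expectation value is a polynomial of degree $\log^{2+o(1)}(1/\epsilon)$ in the binary digits of the nearby parameters.

**Motivation: locality.** At accuracy $\epsilon$, a local observable can feel all parameters within distance of order $\log(1/\epsilon)$. There are of order $\log^d(1/\epsilon)$ of them. A learner that treats the target as an arbitrary function of these parameters pays $\exp(\Omega(\log^d(1/\epsilon)))$, even for binary parameters. For $d\ge3$ we go below this barrier.

**Related work.** The analysis of [2] gives the cost $\exp(O(\log^{2d+1}(1/\epsilon)))$. Quasi-polynomial bounds based on locality also hold for thermal and dissipative phases [4, 5] and for exponentially decaying interactions [6]. Polynomial bounds are known for a constant number of parameters [7]. The lower bound of [1] does not cover the present setting, in which the geometry is known. For real-time dynamics, tails that decay with the volume rather than the radius were obtained in [8].

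We use quasi-adiabatic continuation [9, 10], its approximation by shallow circuits [11], and Chebyshev approximation of a modified Hamiltonian as in [12]. Our concentration lemma refines the bound of [13] in the case of rare events, by iterating the argument of Gromov and Milman [14]. Exponentially weighted norms of series expansions were used in [15] to obtain linear representations and Rademacher bounds for stable parameter-varying systems. Our weight is on polynomial degree instead of time. The hard instances use clock Hamiltonians [16], and the reductions from parities are standard [17, 18].

**Significance and novelty.** **(1)** The exponent does not depend on $d$. **(2)** The proof assumes only the gap of the full Hamiltonian, and not frustration-freeness, weak coupling or a trivial phase. **(3)** Its main tool is a preconditioner that is the same for all parameter values and has condition number $\log^{2+o(1)}(1/\epsilon)$.

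**Structure of the paper.** Sections II and III define the systems and the learning problem. Section IV collects assumptions and tools. The results are stated in Section V. The upper bound is proved in Section VI and the lower bound in Section VII.

## II. Parameterized Hamiltonians

Let $\Lambda\subset\mathbb Z^d$ have $n$ sites, each carrying a finite-dimensional Hilbert space. Distances are measured in $\ell_\infty$, and $B(j,\rho)$ is the set of sites of $\Lambda$ within distance $\rho$ of $j$. We consider Hermitian operators
$$H(x)=\sum_{j\in\Lambda}h_j(x_j),\qquad x\in\mathcal X=([-1,1]^q)^\Lambda,$$
where $h_j(x_j)$ is supported in $B(j,r)$. We write $E(x)$ for the lowest eigenvalue and $\psi(x)$ for a corresponding unit eigenvector. An observable $O$ defines the *ground state property*
$$f(x)=\langle\psi(x),O\psi(x)\rangle .$$

## III. Learning problem

The learner knows $\Lambda$ and the constants of the model, but neither the maps $h_j$ nor $O$. It receives $N$ independent pairs $(x,y)$. The distribution of $x$ is arbitrary, and
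$$|y|\le1,\qquad |\mathbb E[y\mid x]-f(x)|\le\epsilon/4 .$$
It *succeeds* if its output $\hat f$ satisfies $\mathbb E_x(\hat f(x)-f(x))^2\le\epsilon^2$.

A *kernel method of dimension $k$* outputs a function from a space of dimension at most $k$. This space may depend on the unlabelled inputs and on internal randomness, but not on the labels. The definition covers regression on $k$ fixed features and kernel regression on $k$ samples.

An *SQ algorithm with tolerance $t$* has no direct access to samples. It submits functions $\varphi(x,y)\in[-1,1]$ and receives $\mathbb E\varphi(x,y)$ up to an adversarial error of at most $t$.

## IV. Technical preliminaries and assumptions

**Assumption IV.1.**

- **Gap.** For all $x\in\mathcal X$, the eigenvalue $E(x)$ is simple and all other eigenvalues are at least $E(x)+\gamma$, where $\gamma\in(0,1]$.
- **Bounded Lipschitz terms.** $\|h_j(z)\|\le1$ and $\|h_j(z)-h_j(z')\|\le\|z-z'\|_\infty$.
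- **Local observable.** $O=\sum_jO_j$, where $O_j$ is Hermitian and supported in $B(j,r)$, and $\sum_j\|O_j\|\le1$.

We denote by $\mathcal F$ the class of all resulting functions $f$ on $\mathcal X$.

**Discussion on the assumptions.** This is the setting of [2] with a nondegenerate ground state. On qubits, every sum of geometrically local terms with $\|O\|\le1$ satisfies the last condition up to a constant factor [2, Theorem 2].

**Notation.** The letters $C,c$ denote positive constants depending only on $d,r,q,\gamma$, which may change between occurrences. Operators carry the operator norm, and $A\le B$ is the semidefinite order.

We repeatedly use the following consequence of the spectral theorem. Suppose $H$ has ground state $\psi$, ground energy $E$ and gap $\gamma$. If a unit vector $\phi$ satisfies $\langle\phi,(H-E)\phi\rangle\le s$, then for $\|O\|\le1$,
$$\|(1-\psi\psi^*)\phi\|\le\sqrt{s/\gamma},\qquad |\langle\phi,O\phi\rangle-\langle\psi,O\psi\rangle|\le2\sqrt{s/\gamma}.\tag{1}$$

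The next lemma is a form of the principle that local perturbations act locally [10]. Let $x^{-j}$ be $x$ with $x_j$ replaced by $0$.

**Lemma IV.2.** There is a function $\eta(\rho)=Ce^{-c\sqrt\rho}$ with the following property. For all $x$ and $j$ there are unitaries $u_j^\rho(x)$, indexed by the integers $\rho\ge r$ and by $\rho=\infty$, such that:

1. $u_j^\infty(x)\psi(x^{-j})$ equals $\psi(x)$ up to a phase.
2. $u_j^\rho(x)$ is supported in $B(j,\rho)$, depends only on the parameters in that ball, and is the identity if $x_j=0$.
3. $\|u_j^\infty-u_j^\rho\|\le\eta(\rho)$. Moreover, for every $x'\in\mathcal X$,
$$\|[H(x'),u_j^\infty-u_j^\rho]\|\le\eta(\rho),\qquad\|[H(x'),u_j^\rho]\|\le C.$$

The proof is in Appendix A.

A matrix-valued function $F$ on a finite cube $\{\pm1\}^m$ is a polynomial in the coordinates. Vector-valued and scalar functions are special cases. For $\lambda>0$ its *$\lambda$-weighted norm* is
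$$\|F\|_\lambda=\inf\Big\{\sum_{k\ge0}e^{\lambda k}\|F_k\|_\infty:\ F=\sum_kF_k,\ \deg F_k\le k\Big\}.$$
This norm dominates $\|F\|_\infty$, is submultiplicative, and is invariant under adjoints.

**Lemma IV.3.** Let $\tau=1/200$. Suppose that for every $k\ge1$ there is $F^{(k)}$ of degree at most $Dk$ with $\|F-F^{(k)}\|_\infty\le\tau8^{-k}$. Then for $\lambda=\tau/D$,
$$\|F\|_\lambda\le1.01\|F\|_\infty+\tau .$$

*Proof.* Write $F=F^{(1)}+\sum_{k\ge1}(F^{(k+1)}-F^{(k)})$. This gives
$$\|F\|_\lambda\le e^\tau(\|F\|_\infty+\tau/8)+\sum_{k\ge1}2\tau e^{\tau(k+1)}8^{-k},$$
which implies the claim. ∎

## V. Main result

**Theorem V.1 (Main result).** Under Assumption IV.1 there are constants $C,c$ such that the following holds for $0<\epsilon\le c$ and
$$K=\exp\big(\log^2(1/\epsilon)\,(\log\log(1/\epsilon))^C\big).$$

1. There is an explicit map $\Phi$ on $\mathcal X$, with at most $nK$ coordinates taking values $\pm1$, such that every $f\in\mathcal F$ admits a vector $w$ with
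$$\|w\|_1\le K,\qquad\sup_{x\in\mathcal X}|f(x)-\langle w,\Phi(x)\rangle|\le\epsilon/4 .$$
2. For $\delta\in(0,1)$ and $N=\lceil K^5\log(2n/\delta)\rceil$, least squares over the ball $\|w\|_1\le K$ succeeds with probability at least $1-\delta$. It can be solved to the required accuracy with $O(nNK^4)$ arithmetic operations.

**Theorem V.2 (Optimality).** Let $d\ge2$, $r=q=1$, $\gamma=1/8$ and $\beta\in(0,1)$. For all sufficiently small $\epsilon$ there are a lattice with $n\le4\log^4(1/\epsilon)$ sites, a set $I$ of $m\ge\log^{2-\beta}(1/\epsilon)$ sites, and a number $a\ge2\epsilon$ with the following property. For every $S\subseteq I$, some $f_S\in\mathcal F$ satisfies
$$f_S(x)=a\prod_{j\in S}x_j\qquad\text{for }x\in\{\pm1\}^\Lambda .$$
The Hamiltonians are affine in $x$, their local dimension depends only on $\beta$, and $O$ is a fixed single-qubit Pauli matrix.

Consequently, let $x$ be uniform on $\{\pm1\}^\Lambda$ and $y=f(x)$, and suppose that a learner succeeds with probability at least $1/2$ for every $f\in\mathcal F$. If it is a kernel method, its dimension is at least $2^{m-2}$. If it makes $Q$ statistical queries with tolerance $t$, then $Q/t^2\ge2^{m-1}-1$.

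**Discussion on the bound: dependence on $d$ and $\epsilon$.** The dimension affects only the power of $\log\log(1/\epsilon)$ and the threshold on $\epsilon$. The learner of Theorem V.1 is a kernel method of dimension $nK$. Its Frank–Wolfe implementation needs the gradient of the risk only to accuracy $1/\mathrm{poly}(K)$, so it can also be run as an SQ algorithm. Thus the exponent $2$ is exact in both models for $d\ge2$, and neither model admits a cost polynomial in $1/\epsilon$.

**Scope of the lower bound.** Theorem V.2 is unconditional within these two models. It does not bound the sample size of unrestricted learners, and it does not cover $d=1$ or learners that receive copies of the state.

## VI. Proof of Theorem V.1

Write each $z\in[-1,1]$ greedily as $\sum_{l\ge1}\sigma_l2^{-l}$, with *digits* $\sigma_l\in\{\pm1\}$. The theorem will follow from a degree bound.

**Theorem VI.1.** Let $O$ be supported in $B(o,r)$, with $\|O\|\le1$. For every integer $L\ge C$ there is a real polynomial $g$ of degree at most $L^2(\log L)^C$, in the first $4L$ digits of the parameters in $B(o,L^3)$, such that $|g|\le2$ on the whole cube of digits and $|f-g|\le4e^{-L}$ on $\mathcal X$.

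We first show that a gapped ground state seldom contains many rare local events at once. For a sum of $M$ local terms, the general bound of [13] reaches probability $e^{-T}$ at deviations of order $T\sqrt M$. For rare events we replace this by $T^2$. Probabilities and expectations below refer to measurement in the state $\psi$.

**Lemma VI.2.** Fix $x$, and let $H=H(x)$ and $\psi=\psi(x)$. Let $M\ge C$, and let $\rho$ be an integer with $\log M\le\rho\le M$. Let $p_i$ be at most $M$ orthogonal projectors, supported in balls $B(j_i,\rho)$ whose centres are more than $4\rho$ apart. Suppose that $\|p_i\psi\|\le\exp(-\log^3M)$ for all $i$. Then for every integer $T\ge\log^2M$,
$$\mathbb P\Big(\sum_ip_i\ge C\rho^dT^2\Big)\le e^{-T}.$$

*Proof.* Shift $H$ so that $H\psi=0$. Put $k_*=\lceil\log_3\log M\rceil$ and define
$$p_i^0=p_i,\qquad b_i^k=\mathrm i[H,p_i^k],\qquad p_i^{k+1}=\mathbf 1\big[(b_i^k)^2>1/M\big],\qquad \mathcal N_k=\sum_ip_i^k .$$
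Each commutator with $H$ enlarges the radius of a support by at most $2r$. For large $M$ and $k\le k_*$, all operators with index $i$ are therefore supported in $B(j_i,2\rho)$, and these balls are disjoint. With $\mu=2(4\rho+1)^d$ we have $\|b_i^k\|\le\mu$ and $\|[H,b_i^k]\|\le\mu^2$.

The new events are also rare. Indeed,
$$\|p_i^{k+1}\psi\|^2\le M\|b_i^k\psi\|^2=M\langle p_i^k\psi,[H,[H,p_i^k]]\psi\rangle\le M\mu^2\|p_i^k\psi\| .$$
Since $2^{k_*}\le3\log M$, iteration gives
$$\|p_i^k\psi\|\le M\mu^2\exp(-2^{-k}\log^3M)\le1/M\qquad(k\le k_*).$$
Hence $\mathbb P(\mathcal N_k=0)\ge1/2$.

Let $V_*=200\mu T^2/\gamma$ and $V_k=V_*(2M)^{3^{k-k_*}}$, so that $V_k^3=V_*^2V_{k+1}$. We prove by downward induction that
$$\mathbb P(\mathcal N_k\ge V_k)\le\delta_k:=M^{k_*-k}e^{-2T}.\tag{2}$$
For $k=k_*$ this holds because $V_{k_*}>M$. Assume it for $k+1$, and drop the index $k$ from $p_i^k$, $b_i^k$ and $\mathcal N_k$.

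The operator $b_i$ anticommutes with $2p_i-1$. Thus all the operators $p_i$ and $b_i^2$ commute. In particular $\mathcal N$, $\mathcal N_{k+1}$ and $Y=\sum_ib_i^2$ commute. Moreover,
$$Y\le\mu^2\mathcal N_{k+1}+1,\qquad Y\le M\mu^2.\tag{3}$$
The operator $t_i=p_iH(1-p_i)=\mathrm i\,p_ib_i$ raises $\mathcal N$ by one, and $H-\sum_i(t_i+t_i^*)$ commutes with $\mathcal N$. Let $\psi_l$ be the component of $\psi$ with $\mathcal N=l$. For a real function $F=F(\mathcal N)$, subtracting $\mathrm{Re}\langle F^2\psi,H\psi\rangle=0$ gives
$$\gamma\,\mathrm{Var}(F)\le\langle F\psi,HF\psi\rangle=-\sum_l(F(l+1)-F(l))^2\sum_i\mathrm{Re}\langle\psi_{l+1},t_i\psi_l\rangle .$$

For integers $u\ge0$ and $s\ge1$, take $F(l)=\min\{1,(l-u)_+/s\}$, and write $P(u)=\mathbb P(\mathcal N\ge u)$. We have $\mathrm{Var}(F)\ge\mathbb P(F=0)\,\mathbb EF^2\ge P(u+s)/2$. Also $|\langle\psi_{l+1},t_i\psi_l\rangle|\le\|p_i\psi_{l+1}\|\|b_i\psi_l\|$. The Cauchy–Schwarz inequality now yields
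$$\frac\gamma2P(u+s)\le\frac1{s^2}\sqrt{(u+s)P(u)}\,\sqrt{\mathbb E[Y\mathbf 1_{\mathcal N\ge u}]}.\tag{4}$$
If $P(u)\ge\delta_k=M\delta_{k+1}$, then (3) and the induction hypothesis give
$$\mathbb E[Y\mathbf 1_{\mathcal N\ge u}]\le(\mu^2V_{k+1}+1)P(u)+M\mu^2\delta_{k+1}\le3\mu^2V_{k+1}P(u).$$
Choose $s=\lfloor V_k/(2T)\rfloor\ge V_k/(4T)$. Whenever $u+s\le V_k$ and $P(u)\ge\delta_k$, inequality (4) implies
$$P(u+s)\le\frac{4\mu\sqrt{V_kV_{k+1}}}{\gamma s^2}P(u)\le\frac{64\mu T^2}{\gamma V_*}P(u)\le e^{-1}P(u).$$
Apply this at $u=0,s,\dots,(2T-1)s$. Either $P$ falls below $\delta_k$ along the way, or $P(2Ts)\le e^{-2T}\le\delta_k$. This proves (2).

Finally, $V_0\le e^2V_*$ and $M^{k_*}\le e^T$, so the case $k=0$ is the claim. ∎

Steps 1–6 prove Theorem VI.1. Put
$$J=B(o,L^3),\qquad M=(2L^3+1)^d,\qquad\theta=\exp(-\log^3M),$$
$$\psi_0=\psi(0),\qquad H_0=H(0)-E(0).$$
We call a quantity *polylogarithmic* if it is at most $(\log L)^C$. Throughout, $L$ is large, and $o(1)$ is uniform in all data other than $d,r,q,\gamma$.

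**Step 1: Passing to finitely many digits.** By Lemma IV.2, resetting $x_j$ to zero for $j\notin J$ changes $f$ by at most $2\eta(|j-o|-r-1)$. The sum of these errors is at most $e^{-L}$. Keeping only $4L$ digits of the remaining parameters changes $H$ by at most $M2^{-4L}$ in norm. By (1), this changes $f$ by at most $e^{-L}$.

From now on, every object is a function on the cube of these digits. We call an object *fixed* if it does not depend on the digits. Let $x^{[l]}$ consist of the $l$-th partial sums on $J$ and of zeros elsewhere. Set $x=x^{[4L]}$ and $\bar x=x^{[l_0]}$, where $l_0=\lceil\log_2\theta^{-3}\rceil$ is polylogarithmic.

**Step 2: Rotating by a shallow circuit.** Choose a polylogarithmic integer $\rho\ge\log M$ with $\eta(\rho)\le\theta^3$. Colour the sites of $J$ by their residues modulo $2\rho+1$, and order them colour by colour. For $y\in\mathcal X$ vanishing outside $J$, let $y^{\le j}$ and $y^{<j}$ retain the indicated coordinates and set the others to zero.

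For $s\ge\rho$, including $s=\infty$, let $U^s(y)$ apply the gates $u_j^s=u_j^s(y^{\le j})$ in this order. Let $U^s_{<j}$ be the part preceding $j$. Telescoping gives
$$U^s(y)^*H(y)U^s(y)=H(0)+\sum_{j\in J}a_j^s(y),\tag{5}$$
where
$$a_j^s(y)=(U^s_{<j})^*\Big((u_j^s)^*H(y^{\le j})u_j^s-H(y^{<j})\Big)U^s_{<j}.$$
The middle factor equals $(u_j^s)^*[H(y^{\le j}),u_j^s]+h_j(y_j)-h_j(0)$. Lemma IV.2 therefore gives
$$\|a_j^s\|\le C,\qquad\|a_j^s-a_j^\infty\|\le CM\eta(s).\tag{6}$$
By part 1 of that lemma, $\psi_0$ is an eigenvector of $a_j^\infty$. With the notation $\mathring a=a-\langle\psi_0,a\psi_0\rangle$, this reads $\mathring a_j^\infty\psi_0=0$.

For $s=\rho$, gates of the same colour have disjoint supports. Conjugation by $U^\rho$, by its inverse or by an initial part of it thus enlarges the radius of a support by at most $\rho_1=2\rho(2\rho+1)^d$. Only parameters in the enlarged ball are involved. In particular, $a_j^\rho(y)$ depends only on the parameters in $B(j,\rho_2)$, where $\rho_2=\rho_1+\rho+2r$.

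Put $U=U^\rho(\bar x)$ and
$$\bar H=U^*H(\bar x)U,\qquad\tilde H=U^*H(x)U,\qquad\tilde O=U^*OU,\qquad \bar e=\langle\psi_0,\bar H\psi_0\rangle .$$
The functions $\bar H$, $\bar e$ and $\tilde O$ have degree at most $k_0=ql_0(2\rho_2+1)^d$, which is polylogarithmic. The ground state of $\tilde H$ is $\tilde\psi=U^*\psi(x)$, and $f(x)=\langle\tilde\psi,\tilde O\tilde\psi\rangle$.

The operator $H^\infty=U^\infty(\bar x)^*H(\bar x)U^\infty(\bar x)$ has ground state $\psi_0$ and gap at least $\gamma$. By (5), (6) and the choice of $l_0$,
$$\|\bar H-H^\infty\|+\|\tilde H-H^\infty\|+|\bar e-E(\bar x)|\le CM^2\theta^3.\tag{7}$$
Together with (1), this gives
$$\|(1-\psi_0\psi_0^*)\tilde\psi\|\le\theta/2.\tag{8}$$

**Step 3: Dominating the perturbation by fixed projectors.** Let $\mathcal Y_j$ be the set of all vectors obtained from a possible value of $\bar x$ by zeroing the coordinates outside $B(j,\rho_2)$. Then $|\mathcal Y_j|\le2^{k_0}$. Choose a second polylogarithmic radius $s\ge\rho$ with $\eta(s)\le2^{-k_0}\theta^3$, and define the fixed projector
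$$\pi_j=\mathbf 1\Big[\sum_{y\in\mathcal Y_j}\mathring a_j^s(y)^2>M^{-2}\Big].$$
For $y\in\mathcal Y_j$, the gates centred outside $B(j,\rho_2)$ are identities. Hence $\pi_j$ is supported in $B(j,\rho_2+s)$. By (6),
$$\|\pi_j\psi_0\|^2\le M^22^{k_0}(CM\eta(s))^2\le\theta^2/4 .$$
By (8), it follows that $\|\pi_j\tilde\psi\|\le\theta$.

The definition of $\pi_j$ gives $\|\mathring a_j^s(y)(1-\pi_j)\|\le1/M$ for all $y\in\mathcal Y_j$. Since $a_j^\rho(\bar x)=a_j^\rho(y)$ for some $y\in\mathcal Y_j$, (6) yields $\|\mathring a_j^\rho(\bar x)(1-\pi_j)\|\le2/M$. From the identity $a=\pi a\pi+(1-\pi)a\pi+a(1-\pi)$ we obtain $\pm\mathring a_j^\rho(\bar x)\le C_0\pi_j+4/M$ for a constant $C_0$. Summing over $j$ in (5) gives
$$\pm(\bar H-\bar e-H_0)\le C_0\sum_{j\in J}\pi_j+4.\tag{9}$$

**Step 4: Constructing the preconditioner.** The projectors $U\pi_jU^*$ are supported in balls of polylogarithmic radius $\rho_3=\rho_1+\rho_2+s$. Split $J$ into at most $\chi=(4\rho_3+1)^d$ residue classes $J_\alpha$ modulo $4\rho_3+1$. On each class, Lemma VI.2 applies to $H(x)$ and these projectors, with $T=4L$. Let $V=C\rho_3^dT^2$ be the threshold in that lemma, and define the fixed operator
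$$Z=C_0\sum_\alpha\Big(\sum_{j\in J_\alpha}\pi_j-V\Big)_+\ \ge0 .$$
Then
$$\langle\tilde\psi,Z\tilde\psi\rangle\le C_0Me^{-4L},\qquad\langle\psi_0,Z\psi_0\rangle\le C_0M\theta^2.\tag{10}$$
With $\kappa=C_0\chi V+4\le L^2(\log L)^C$, inequality (9) implies
$$\pm(\bar H-\bar e-H_0)\le Z+\kappa.\tag{11}$$

We add $2Z$ to the Hamiltonian as a penalty. Set
$$A=\tilde H-\bar e+2Z+\gamma,\qquad\bar A=\bar H-\bar e+2Z+\gamma,\qquad G=H_0+Z+\kappa .$$
Note that $G$ is fixed. By (7), both $A$ and $\bar A$ are within $o(1)$ in norm of $H^\infty-E(\bar x)+2Z+\gamma$. By (10) and the min–max principle, each has lowest eigenvalue $\gamma+o(1)$ and second eigenvalue at least $2\gamma-o(1)$. By (1) applied to $H^\infty$, each has a ground state within $o(1)$ of $\psi_0$.

The penalty barely changes the target. If $\hat\psi$ is the ground state of $A$, then
$$\langle\hat\psi,(\tilde H-E(x))\hat\psi\rangle\le\langle\hat\psi,(\tilde H-E(x)+2Z)\hat\psi\rangle\le2\langle\tilde\psi,Z\tilde\psi\rangle .$$
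By (1) and (10), the function $f_Z=\langle\hat\psi,\tilde O\hat\psi\rangle$ satisfies
$$|f_Z-f(x)|\le e^{-L}.\tag{12}$$

On the other hand, (11) gives $G-2\kappa\le\bar A\le3G$. Since $\bar A\ge\gamma/2$, we also have $G\le(1+4\kappa/\gamma)\bar A$. Therefore
$$\frac{\gamma}{5\kappa}\,G\le\bar A\le3G.\tag{13}$$

**Step 5: Bounding the weighted norm of the resolvent.** We use the classical Chebyshev estimate. For $0<z_0<z_1$ and every integer $t\ge1$, there is a polynomial $p_t$ of degree less than $t$ with
$$|1-zp_t(z)|\le2\exp\big(-2t\sqrt{z_0/z_1}\big)\qquad\text{on }[z_0,z_1].$$
Apply it to $X=G^{-1/2}\bar AG^{-1/2}$, which has degree at most $k_0$ in the digits, and put $\bar R=\gamma\bar A^{-1}$. The estimate bounds $\pm(X^{-1}-p_t(X))$ by a multiple of $X^{-1}$. Using (13) and $\|\bar R\|\le2$, we get
$$\|\bar R-\gamma G^{-1/2}p_t(X)G^{-1/2}\|_\infty\le4\exp\big(-2t\sqrt{\gamma/(15\kappa)}\big).$$
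Thus Lemma IV.3 applies to $\bar R$ with $D=\lceil C\sqrt\kappa\rceil k_0\le L(\log L)^C$. It also applies to $\bar R-\psi_0\psi_0^*$ and to $\bar R\psi_0-\psi_0$. By Step 4, these two functions have uniform norms at most $1/2+o(1)$ and $o(1)$. Fix $\lambda=\tau/D$.

We now restore the fine digits. We have
$$A-\bar A=\sum_{j\in J}\sum_{l_0<l\le4L}U^*\big(h_j(x_j^{[l]})-h_j(x_j^{[l-1]})\big)U .$$
The term with index $l$ has degree at most $k_0+ql$ and norm at most $2^{-l}$. Hence
$$\|A-\bar A\|_\lambda\le M\sum_{l>l_0}e^{\tau(1+l)}2^{-l}=o(1).$$
The Neumann series then gives $\|\gamma A^{-1}-\bar R\|_\lambda=o(1)$. For the Hermitian operator $S=\gamma A^{-1}-\psi_0\psi_0^*$ we conclude that
$$\|S\|_\lambda\le0.6,\qquad\|S\psi_0\|_\lambda=\|\psi_0^*S\|_\lambda\le0.01.\tag{14}$$

**Step 6: Bounding the weighted norm of the target.** Rescale $\hat\psi$ to the form $\psi_0+\xi$ with $\xi\perp\psi_0$. By Step 4, $\|\xi\|_\infty=o(1)$. This vector is an eigenvector of $\psi_0\psi_0^*+S$, with eigenvalue $1+\psi_0^*S(\psi_0+\xi)$. Projecting the eigenvalue equation away from $\psi_0$ gives
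$$\xi=(1-\psi_0\psi_0^*)S(\psi_0+\xi)-\xi\,\psi_0^*S(\psi_0+\xi).$$
By (14), the right-hand side maps the ball $\|\xi\|_\lambda\le0.1$ into itself, with Lipschitz constant at most $0.62$. The same is true at each point of the cube for the Euclidean ball of radius $0.1$. By uniqueness of the pointwise fixed point, the fixed point in the weighted ball is our $\xi$. Hence $\|\xi\|_\lambda\le0.1$.

Since
$$f_Z=(\psi_0+\xi)^*\tilde O(\psi_0+\xi)\,(1+\xi^*\xi)^{-1},$$
we obtain $\|f_Z\|_\lambda\le1.1^2\cdot1.01/0.99<2$. Take an expansion of $f_Z$ witnessing this bound, and let $g$ be the real part of the sum of its terms with $k\le(L+1)/\lambda$. Then $|g|\le2$, $|f_Z-g|\le e^{-L}$ and $\deg g\le L^2(\log L)^C$. Together with Step 1 and (12), this proves Theorem VI.1. ∎

**Step 7: Deriving the learning guarantee.** Take $L=\lceil\log(16/\epsilon)\rceil$. For every site $o$, let $\Phi$ list all the monomials allowed in Theorem VI.1. Their number per site is at most
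$$K_0=(4qLM+1)^{L^2(\log L)^C}.$$
By Parseval's identity, a polynomial in these monomials that is bounded by $2$ has coefficients of $\ell_1$ norm at most $2\sqrt{K_0}$. Apply Theorem VI.1 to each nonzero $O_j/\|O_j\|$, and sum with the weights $\|O_j\|$. This proves part 1 for a suitable constant in the definition of $K$.

The linear class with $\|w\|_1\le K$ has Rademacher complexity at most $K\sqrt{2\log(2nK)/N}$ [19, Lemma 26.11]. On this class, the squared loss is $2(K+1)$-Lipschitz and bounded by $(K+1)^2$. By contraction and the Rademacher generalization bound [19, Lemma 26.9 and Theorem 26.5], with probability at least $1-\delta$ all empirical and true risks differ by at most
$$CK^2\sqrt{\log(2nK/\delta)/N}\le\epsilon^2/8 .$$
The Frank–Wolfe method minimizes the empirical risk to within $\epsilon^2/16$ in $O(K^2/\epsilon^2)$ iterations [20], each costing $O(nKN)$ operations. Its output $\hat f$ therefore has excess risk at most $5\epsilon^2/16$ over the class.

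By part 1, some member of the class is within $\epsilon/2$ of $\mathbb E[y\mid x]$ in $L^2$. Hence $\hat f$ is within $3\epsilon/4$ of $\mathbb E[y\mid x]$, and within $\epsilon$ of $f$. ∎

## VII. Hard instances: proof of Theorem V.2

We work in a plane of $\mathbb Z^d$. We construct an excitation that costs constant energy and visits $m$ sites. It contributes the product of their parameters to a local observable, with amplitude about $e^{-\sqrt m}$.

**Step 1: Layout.** Fix an integer $p\ge2$ and put $b=p^2$. The constants $C_b,c_b>0$ depend only on $b$. Consider the complete $b$-ary tree of height $h$, with $m=b^h$ leaves.

Give each leaf one lattice site. Give each inner node a square made of the $p\times p$ squares of its children, separated and surrounded by corridors of width one. A square at height $k$ has side less than $2(p+1)^k$, so $n\le4m^2$.

Each non-root node $v$ owns a *wire* of $\ell_v\ge2$ cells on consecutive sites. The wire starts at the lower left corner of the parent's square, follows its corridors, and ends at the lower left corner of the square of $v$. The root has a wire of two cells, both placed at its own corner. At height $k$ we have $\ell_v\le\bar\ell_k:=4(p+1)^{k+1}$. Every site holds at most $b+2$ cells.

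**Step 2: Configurations and moves.** Each cell has four states $0,\bullet,\rhd,\lhd$. A wire is *idle* if all its cells are $0$. It is *busy* if it reads $\bullet^i\rhd0\cdots0$ or $\bullet^i\lhd0\cdots0$ for some $0\le i<\ell_v$. The triangle is called its *tip*.

A configuration is *legal* if every wire is idle or busy, and a child is busy only when its parent's tip is in the last cell. Legality is a conjunction of constraints on equal or adjacent sites. We allow the following moves and their reverses.

1. $\rhd0\to\bullet\rhd$ and $\bullet\lhd\to\lhd0$ within a wire. If the last cell is involved, the first cells of all children must be $0$.
2. $\rhd\to\lhd$ in a last cell, provided that the first cells of all children are nonzero.
3. $0\to\rhd$ in a child's first cell when the parent's last cell is $\rhd$, and $\lhd\to0$ when it is $\lhd$.

All moves preserve legality. Suppose the root is busy, and call a leaf *done* if its lowest busy ancestor, possibly itself, has tip $\lhd$. Move 2 at a leaf changes the status of that leaf, and no other move changes any status.

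Let $\Omega_v$ be the set of legal configurations of the subtree of $v$ in which $v$ is busy. Denote by $\mathrm{in}_v$ and $\mathrm{out}_v$ the configurations with $\rhd$ and $\lhd$, respectively, in the first cell. We define a probability measure $\nu_v$ on $\Omega_v$ recursively.

- A configuration whose tip is not in the last cell has mass $1/(4(\ell_v-1))$.
- A configuration whose tip is in the last cell, and whose set of busy children is $W$, has mass
$$\frac1{4(b_v+1)}\binom{b_v}{|W|}^{-1}\prod_{u\in W}\nu_u(\omega_u).$$
Here $b_v$ is the number of children of $v$, and $\omega_u$ is the configuration of the subtree of $u$.

Summing over the undirected moves within $\Omega_v$, put
$$\mathcal E_v(g)=\sum_{\omega\sim\omega'}\min\{\nu_v(\omega),\nu_v(\omega')\}\,(g(\omega)-g(\omega'))^2 .$$
We omit the index at the root.

**Lemma VII.1.** If $b$ is large enough in terms of $\beta$, then the moves connect $\Omega$, and for every real function $g$,
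$$(g(\mathrm{in})-g(\mathrm{out}))^2\le C_b\,m^{1+\beta/2}\,\mathcal E(g).$$

The proof is in Appendix B.

**Step 3: Hamiltonian.** Let moves of type 3 also read the first cells of the siblings. Then a move $e$ replaces a local pattern $\zeta$ by a local pattern $\zeta'$, and it multiplies $\nu$ by a factor $t_e$ determined by these patterns. We discard patterns that occur in no legal configuration. Set $\alpha_e=\min\{1,t_e^{1/2}\}$, $\alpha'_e=\min\{1,t_e^{-1/2}\}$ and
$$\mathcal K=\sum_e\Big(\alpha_e^2|\zeta\rangle\langle\zeta|+\alpha_e'^2|\zeta'\rangle\langle\zeta'|-s_e\alpha_e\alpha'_e\big(|\zeta\rangle\langle\zeta'|+|\zeta'\rangle\langle\zeta|\big)\Big).$$
Let $I$ be the set of leaf sites. Given $S\subseteq I$, we take $s_e=x_j$ for move 2 at a leaf $j\in S$, and $s_e=1$ otherwise. Every summand is positive semidefinite for $x\in\mathcal X$. If all $s_e$ equal $1$, then on $\Omega$,
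$$\langle\sqrt\nu g,\mathcal K\sqrt\nu g\rangle=\mathcal E(g).\tag{15}$$

Add a qubit at the root site, and let $O$ be its Pauli $X$ matrix. Assign each legality constraint to one of its sites, and let $\Pi_j$ project onto the basis states violating some constraint assigned to $j$. On the first root cell and the qubit, define
$$\Pi_*=1-|0,0\rangle\langle0,0|,\qquad\mathcal T=|{\rhd},0\rangle\langle0,0|+|{\lhd},0\rangle\langle0,1|+\text{adjoint}.$$
Put
$$H=\sum_j\Pi_j+\Pi_*+c_b\mathcal K-\tfrac14\mathcal T,$$
where $c_b\le1$ is small enough that the part of $c_b\mathcal K$ at each site has norm at most $1$.

Let $\varnothing$ be the all-zero configuration. The operator $H+\mathcal T/4$ annihilates $|\varnothing,0\rangle$ and is at least $1$ on its orthogonal complement. Since $\|\mathcal T\|=1$, the operator $H$ has a simple lowest eigenvalue $E\in[-1/4,0]$ and gap at least $1/2$, for all $x\in\mathcal X$. Thus $H/4$ satisfies Assumption IV.1 with $r=q=1$ and $\gamma=1/8$.

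**Step 4: Computing the target.** The span of $|\varnothing,0\rangle$, $|\varnothing,1\rangle$ and the states $|\omega,0\rangle$ with $\omega\in\Omega$ is invariant. It contains the ground state, because $H\ge3/4$ on its complement.

For $x\in\{\pm1\}^\Lambda$, multiply each of these basis vectors by the product of $x_j$ over the done leaves in $S$. Count no leaf as done in $|\varnothing,0\rangle$ and every leaf as done in $|\varnothing,1\rangle$. This change of basis turns all $s_e$ into $1$. Hence
$$f_S(x)=a\prod_{j\in S}x_j,\qquad a=2\psi(\varnothing,0)\psi(\varnothing,1),$$
where $\psi$ is the ground state with all $s_e=1$. By the Perron–Frobenius theorem, $\psi$ can be taken positive on these basis states.

From $E\le0$ we get $\psi(\varnothing,0)^2\ge3/4$. The eigenvalue equations at $\mathrm{in}$ and at $(\varnothing,1)$ give
$$\psi(\mathrm{in})\ge\psi(\varnothing,0)/9,\qquad\psi(\varnothing,1)\ge\psi(\mathrm{out})/5 .$$
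At every $\omega\in\Omega$, the eigenvalue equation gives $-c_b(\mathcal K\psi)(\omega)\le\frac54\psi(\omega)$. We now use Moser's logarithmic estimate. Put $g=\psi/\sqrt\nu$, multiply by $\nu/\psi$ and sum over $\Omega$. The polarized form of (15) yields
$$\frac5{4c_b}\ge\sum_{\omega\sim\omega'}\min\{\nu(\omega),\nu(\omega')\}\frac{(g(\omega)-g(\omega'))^2}{g(\omega)g(\omega')}\ge\mathcal E(\log g).$$
Since $\nu(\mathrm{in})=\nu(\mathrm{out})$, Lemma VII.1 applied to $\log g$ bounds $\psi(\mathrm{out})/\psi(\mathrm{in})$ from below. We obtain
$$a\ge\tfrac1{30}\exp\big(-C_b\,m^{(1+\beta/2)/2}\big),$$
where we may assume $C_b\ge1$. Take the largest $h$ for which the right-hand side is at least $2\epsilon$. For small $\epsilon$, this gives $\log^{2-\beta}(1/\epsilon)\le m\le\log^2(1/\epsilon)$.

**Step 5: Consequences for learning.** The parities $\chi_S=\prod_{j\in S}x_j$ are orthonormal. If a space of dimension $k$ contains a function within $a/2$ of $a\chi_S$, the projection of $\chi_S$ onto it has squared norm at least $3/4$. By Bessel's inequality this happens for at most $4k/3$ sets $S$. Averaging over $S$ gives $4k/3\ge2^{m-1}$ for a successful kernel method.

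For a statistical query, write $\varphi(x,a\chi_S(x))=\varphi_0(x)+\varphi_1(x)\chi_S(x)$, where $\varphi_0,\varphi_1$ do not depend on $S$ and $|\varphi_1|\le1$. By Parseval's identity, the answer $\mathbb E\varphi_0$ is valid for all but $t^{-2}$ sets $S$. Let the oracle give this answer whenever it is valid. For fixed internal randomness, the algorithm then has the same output for all but $Q/t^2$ sets. That output is within $a/2$ of at most one target. Averaging gives $Q/t^2+1\ge2^{m-1}$. ∎

## VIII. Conclusion

Local properties of gapped ground states have approximate degree at most $\log^{2+o(1)}(1/\epsilon)$ in every fixed dimension. This gives a learning algorithm whose exponent is optimal for kernel and SQ methods whenever $d\ge2$. The proof combines a concentration bound for rare local events with a parameter-independent preconditioner. Degenerate ground states, and the optimal dependence on the gap, are not covered by our analysis.

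## References

[1] H.-Y. Huang, R. Kueng, G. Torlai, V. V. Albert, J. Preskill, "Provably efficient machine learning for quantum many-body problems," *Science*, vol. 377, 2022.

[2] L. Lewis, H.-Y. Huang, V. T. Tran, S. Lehner, R. Kueng, J. Preskill, "Improved machine learning algorithm for predicting ground state properties," arXiv:2301.13169.

[3] M. Wanner, L. Lewis, C. Bhattacharyya, D. Dubhashi, A. Gheorghiu, "Predicting ground state properties: constant sample complexity and deep learning algorithms," arXiv:2405.18489.

[4] E. Onorati, C. Rouzé, D. Stilck França, J. D. Watson, "Efficient learning of ground & thermal states within phases of matter," arXiv:2301.12946.

[5] E. Onorati, C. Rouzé, D. Stilck França, J. D. Watson, "Provably efficient learning of phases of matter via dissipative evolutions," arXiv:2311.07506.

[6] Š. Šmíd, R. Bondesan, "Efficient learning of long-range and equivariant quantum systems," arXiv:2312.17019.

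[7] Y. Che, C. Gneiting, F. Nori, "Exponentially improved efficient machine learning for quantum many-body states with provable guarantees," arXiv:2304.04353.

[8] B. T. McDonough, C. Yin, A. Lucas, C. Zhang, "Lieb-Robinson bounds with exponential-in-volume tails," 2025.

[9] M. B. Hastings, X.-G. Wen, "Quasiadiabatic continuation of quantum states," *Phys. Rev. B*, vol. 72, 2005.

[10] S. Bachmann, S. Michalakis, B. Nachtergaele, R. Sims, "Automorphic equivalence within gapped phases of quantum lattice systems," *Commun. Math. Phys.*, vol. 309, 2012.

[11] T. J. Osborne, "Simulating adiabatic evolution of gapped spin systems," *Phys. Rev. A*, vol. 75, 2007.

[12] I. Arad, A. Kitaev, Z. Landau, U. Vazirani, "An area law and sub-exponential algorithm for 1D systems," arXiv:1301.1162.

[13] T. Kuwahara, I. Arad, L. Amico, V. Vedral, "Local reversibility and entanglement structure of many-body ground states," *Quantum Sci. Technol.*, vol. 2, 2017.

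[14] M. Gromov, V. D. Milman, "A topological application of the isoperimetric inequality," *Amer. J. Math.*, vol. 105, 1983.

[15] D. Rácz, M. Gonzalez, M. Petreczky, A. Benczúr, B. Daróczy, "A finite-sample generalization bound for stable LPV systems," arXiv:2405.10054.

[16] A. Kitaev, A. Shen, M. Vyalyi, *Classical and Quantum Computation*. AMS, 2002.

[17] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich, "Weakly learning DNF and characterizing statistical query learning using Fourier analysis," *STOC*, 1994.

[18] P. Kamath, O. Montasser, N. Srebro, "Approximate is good enough: probabilistic variants of dimensional and margin complexity," *COLT*, 2020.

[19] S. Shalev-Shwartz, S. Ben-David, *Understanding Machine Learning*. Cambridge University Press, 2014.

[20] M. Jaggi, "Revisiting Frank-Wolfe: projection-free sparse convex optimization," *ICML*, 2013.

[21] B. Nachtergaele, R. Sims, A. Young, "Quasi-locality bounds for quantum lattice systems. I," *J. Math. Phys.*, vol. 60, 2019.

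## Appendix A: Proof of Lemma IV.2

We use two published facts.

- **Filter function** [10, Section 2]. There is a real odd $W\in L^1(\mathbb R)$ such that $\int W(t)e^{\mathrm i\omega t}dt=\mathrm i/\omega$ for $|\omega|\ge\gamma$, and $\int_{|t|\ge T}|W|\le Ce^{-c\sqrt T}$.
- **Lieb–Robinson bound** [21, Section 3]. Let $A$ be supported in $B(j,r)$, and let $H^\rho$ be the sum of the terms $h_i$ with $|i-j|\le\rho-r$. Then
$$\|e^{\mathrm itH}Ae^{-\mathrm itH}-e^{\mathrm itH^\rho}Ae^{-\mathrm itH^\rho}\|\le C\|A\|e^{C|t|-c\rho}.$$

For $s\in[0,1]$, let $H_s$ be $H(x)$ with $x_j$ replaced by $sx_j$, and let $P_s$ be its ground state projector. Both are Lipschitz in $s$. The derivative $H_s'$ exists almost everywhere, is supported in $B(j,r)$, and has norm at most $1$. Define the Hermitian operators
$$K_s^\rho=\int W(t)\,e^{\mathrm itH_s^\rho}H_s'e^{-\mathrm itH_s^\rho}\,dt,$$
where $H_s^\infty=H_s$. First-order perturbation theory and the Fourier identity for $W$ give $P_s'=\mathrm i[K_s^\infty,P_s]$ almost everywhere.

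Let $u_j^\rho$ be the value at $s=1$ of the solution of $u'=\mathrm iK_s^\rho u$ with $u(0)=1$. Parts 1 and 2 follow. Splitting the integral at a small multiple of $\rho$ gives
$$\|u_j^\infty-u_j^\rho\|\le\int_0^1\|K_s^\infty-K_s^\rho\|\,ds\le Ce^{-c\sqrt\rho}.$$
The difference $u_j^{l+1}-u_j^l$ is supported in $B(j,l+1)$, so its commutator with $H(x')$ has norm at most $C(l+1)^de^{-c\sqrt l}$. Summing over $l\ge\rho$ gives the first commutator bound in part 3, after adjusting the constants. The second follows from it and from $\|[H(x'),u_j^r]\|\le C$. ∎

## Appendix B: Proof of Lemma VII.1

Let $R_k$ be the least constant such that
$$(g(\mathrm{in}_v)-\nu_vg)^2\le R_k\,\mathcal E_v(g)$$
for all nodes $v$ of height $k$ and all $g$, where $\nu_vg$ is the mean of $g$. Exchanging $\rhd$ and $\lhd$ preserves the masses and the undirected moves, so the same bound holds for $\mathrm{out}_v$. For a leaf, $\Omega_v$ is a path with at most $2\bar\ell_0$ vertices, each of mass at least $1/(4\bar\ell_0)$. Hence $R_0\le8\bar\ell_0^2$.

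Let $v$ have height $k\ge1$, and write $\ell=\bar\ell_k\ge b+1$ and $\mathcal E=\mathcal E_v(g)$. Let $G_i$ be the conditional mean of $g$ given that the last cell is $\rhd$ and exactly $i$ children are busy. Define $G_i'$ in the same way with $\lhd$.

The configurations with tip $\rhd$ and no busy child form a path from $\mathrm{in}_v$. It has at most $\ell$ edges, each of weight at least $1/(4\ell)$. The values of $g$ on this path, which include $G_0$, thus differ by at most $2\ell\sqrt{\mathcal E}$. The same holds for $\lhd$.

Move 2 at $v$ matches the configurations defining $G_b$ with those defining $G_b'$, and preserves their masses. Hence $(G_b-G_b')^2\le4(b+1)\mathcal E$.

To compare $G_i$ with $G_{i-1}$, sample from the conditional law defining $G_i$ and pick a busy child $u$ uniformly. Making the subtree of $u$ idle produces the law defining $G_{i-1}$. Condition on $u$, on the set $W$ of busy children, and on the configurations of the other children. This event has probability $4(b+1)\mu/i$, where
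$$\mu=\frac1{4(b+1)}\binom bi^{-1}\prod_{u'\in W\setminus\{u\}}\nu_{u'}(\omega_{u'}).$$
Regarding $g$ as a function of the subtree of $u$, we have
$$(\nu_ug-g(\mathrm{idle}))^2\le2R_{k-1}\mathcal E_u(g)+2(g(\mathrm{in}_u)-g(\mathrm{idle}))^2 .$$
The moves within $\Omega_u$ contribute $\mu\,\mathcal E_u(g)$ to $\mathcal E$. The move between idle and $\mathrm{in}_u$ has weight
$$\mu\min\{\nu_u(\mathrm{in}_u),(b-i+1)/i\}\ge\mu/(4\ell).$$
Different conditioning events, also for different $i$, use disjoint sets of moves. By Jensen's inequality there are therefore $\mathcal E^{(i)}\ge0$ with $\sum_i\mathcal E^{(i)}\le\mathcal E$ and
$$(G_i-G_{i-1})^2\le\frac{8(b+1)}i(R_{k-1}+4\ell)\,\mathcal E^{(i)}.$$
The Cauchy–Schwarz inequality gives
$$\Big(\sum_{i=1}^b|G_i-G_{i-1}|\Big)^2\le8(b+1)(1+\log b)(R_{k-1}+4\ell)\,\mathcal E,$$
and the same bound holds for the $G_i'$.

The mean $\nu_vg$ is a convex combination of the $G_i$, the $G_i'$ and the values of $g$ on the two paths. Combining the estimates gives, for an absolute constant $C_*\ge8$,
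$$R_k\le C_*\,b\log b\,(R_{k-1}+\bar\ell_k^2).$$
Since $\bar\ell_k^2\le16(4b)^{k+1}$, it follows that $R_h\le C_b(C_*b\log b)^h$. Choose $b$ with $C_*\log b\le b^{\beta/2}$. Then $R_h\le C_bm^{1+\beta/2}$, and comparing both $g(\mathrm{in})$ and $g(\mathrm{out})$ with $\nu g$ proves the inequality.

Finally, the indicator of the connected component of $\mathrm{in}$ has $\mathcal E=0$. Since $R_h$ is finite, its mean is $1$. As $\nu$ is positive everywhere, this component is all of $\Omega$. ∎
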